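# Spike Timing-Dependent Plasticity Builds the Loops That Anatomy Cannot Short-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that standard spike timing-dependent plasticity (STDP), usually regarded as a loop-eliminating rule, builds long loops once anatomy limits which synapses exist. We use the linear network of Kozloski and Cecchi, with independent noise and no other plasticity. For any anatomy, we express the growth rate of small asymmetries exactly as a gain minus two penalties, one for loops and one for hubs. We then prove that on a large enough ring or torus of areas, at any stable coupling, a generic small asymmetry grows into a global circulation in which every surviving synapse lies on a loop. At weak coupling, in any anatomy, a cycle with a triangular short cut becomes a directed loop less often than chance, while a cycle without short cuts does so more often. On regular, bridgeless anatomies without triangles or quadrilaterals, STDP can make the whole network strongly connected. The feed-forward tendency of STDP therefore does not extend to all scales.

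## 1. Introduction

Plasticity can modify only the synapses that anatomy provides. Within a small volume of tissue, many pairs of neurons are potential partners. Between distant structures, connections follow a few pathways, and a signal may have to cross several areas before it can return to its source.

Antisymmetric STDP makes the two synapses of a reciprocal pair compete [2]. Kozloski and Cecchi [1] extended this principle to longer loops. They analysed a "loopiness" measure in a linear network, and in spiking simulations they saw loops disappear and neurons separate into in-hubs and out-hubs. They predicted predominantly feed-forward connectivity at every scale, including that of the whole brain. However, their simulated network is all-to-all, and their linear update acts on every pair of neurons. Each long loop is thus accompanied by all of its short cuts. We ask what the same rule does to a loop whose short cuts are anatomically absent.

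Later work supports the feed-forward picture for pairwise interactions [3] and for networks of oscillators [4]. The closest theories treat interactions between synapses. Ocker, Litwin-Kumar and Doiron [5] derived approximate motif equations on random anatomies, in which chains can be promoted or suppressed depending on the initial structure. Ravid Tannenbaum and Burak [6] expanded the drift over all motifs, and obtained synfire chains in simulations that add heterosynaptic competition. Such competition also produces closed chains [7]. Simulations have further found loop-like states in all-to-all spiking networks [8] and directed weights imprinted by stimulated waves [9]. Gradient and circulating flows have been used to describe evolving networks [10]. We know of no earlier proof that the antisymmetric rule alone, under independent noise, selects long loops.

The intuition has two parts. A path $j\to l\to i$ makes $j$ lead $i$, which strengthens $j\to i$ and weakens $i\to j$. This is the effect described in [1], and it requires a contact between $i$ and $j$. But a neuron with strong inputs also fluctuates more, and so tends to win the competition on its remaining contacts. Input therefore promotes output. This second effect requires no short cut, and it joins synapses head to tail.

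## 2. Results

### 2.1 STDP on a fixed anatomy

An *anatomy* is a finite simple graph with adjacency matrix $N$. Each edge carries two excitatory synapses, one in each direction, with weights in $[0,2s]$. No other synapse can form. Let $A_{ij}$ be the weight from $j$ to $i$. Activity obeys $\dot x=(-I+A)x+\xi$ with independent unit white noise, so its covariance solves $(I-A)C+C(I-A)^T=I$. For an antisymmetric exponential window of width $\tau$, the update derived in [1] is, up to a constant factor,

$$F(A)=\theta^{-1}\left[(I-\theta A)^{-1}C-C(I-\theta A^T)^{-1}\right],\qquad \theta=\frac{\tau}{1+\tau}.\tag{1}$$

We allow every $\theta\in(0,1]$, including the limit $\theta=1$ used in [1].

Since $F$ is antisymmetric, the sum of the two weights on an edge is conserved. We centre the weights at half their ceiling, the starting value in the simulations of [1], and write

$$A=s(N+K),\qquad |K_{ij}|\le 1 .$$

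Here $K$ is a *flow*, meaning an antisymmetric matrix supported on the edges. It evolves on each edge by

$$\dot K_{ij}=f_{ij}(K):=F_{ij}(A)/s,\tag{2}$$

except that motion beyond $\pm1$ is stopped. When $K_{ij}=1$, the synapse $j\to i$ is at its ceiling and $i\to j$ has vanished.

Put $S=sN$, and assume that its spectral radius, the *coupling* $g$, is less than $1$. Every admissible $A$ then has spectral radius at most $g$, so activity remains stable.

### 2.2 A balance between loops and hubs

Which asymmetries grow fastest from the symmetric network $K=0$? Define the power series $\Psi(x)=\sum_{k\ge2}b_kx^k$ by

$$\Psi''(x)=\frac1{(1-\theta x)^2(1-x)} .$$

Its coefficients satisfy $0<b_k\le\frac12$. Write $\oint_cK$ for the sum of $K$ along a closed walk $c$.

**Theorem 1.** *For every anatomy, the linearization $\dot K=\Gamma K$ of (2) at $K=0$ is self-adjoint, and*

$$\langle K,\Gamma K\rangle=\sum_{i,j}w_{ij}K_{ij}^2-\mathcal L(K)-\mathcal H(K),\qquad w_{ij}=\Psi'(S)_{ij}/s.\tag{3}$$

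*The loop penalty is*

$$\mathcal L(K)=\sum_{k\ge3}b_ks^{k-2}\sum_{|c|=k}\Big(\oint_cK\Big)^2 .$$

*The hub penalty $\mathcal H$, given explicitly in Appendix A.2, satisfies*

$$\tfrac1{384}\|SK-KS\|^2\le\mathcal H(K)\le C_g\|SK-KS\|^2 ,$$

*where $C_g$ depends only on $g$.*

The $i$th diagonal entry of $SK-KS$ is the total output weight of neuron $i$ minus its total input weight. Thus $\mathcal H$ penalizes both in-hubs and out-hubs. More generally, it vanishes exactly when $A$ commutes with $A^T$.

A feed-forward network must contain sources and sinks, so it cannot avoid the second penalty. A circulation can avoid it, and pays little loop penalty if its loops are long.

### 2.3 Global loops in rings and tori of areas

We next follow the full nonlinear dynamics to their end. Place an area of $m\ge1$ neurons at each point of the torus $\mathbb Z_n^D$, and join two neurons when their areas are adjacent. The coupling is $g=2Dms$. For $D=1$ this is a ring of areas.

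A flow is *uniform* if, for each axis $\alpha$, it takes a single value $\kappa_\alpha$ on all pairs $(i,j)$ whose areas are $x$ and $x+e_\alpha$. For any flow $Y$, let $\bar Y_\alpha$ be its mean over these pairs.

**Theorem 2.** *Let $0<g<1$, $\theta\in(0,1]$, $m\ge1$ and $n\ge5$, and suppose that*

$$192\,D^4n^2\sum_{k\ge n}k^2g^{k-4}<1.\tag{4}$$

*Let $Y$ be any flow with every $\bar Y_\alpha\ne0$. For all sufficiently small $\delta>0$, the solution starting at $\delta Y$ reaches the uniform flow $\kappa_\alpha=\operatorname{sign}\bar Y_\alpha$ in finite time and remains there.*

Condition (4) holds at every stable coupling once $n$ is large. At sufficiently weak coupling it holds for all $n\ge5$.

In the final network, every surviving synapse lies on a directed loop of length $n$, and there is no shorter loop. Every neuron has equal total input and output. The spectral radius is $g$, the largest value that any admissible network can have. For a ring of single neurons, independent random orientations would produce this outcome with probability $2^{1-n}$.

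Some lower bound on the length is needed for the circulation to grow fastest. For rings we can locate it more closely.

**Proposition.** *Let $D=1$. There are absolute constants $C,c>0$ such that:*

1. *For $g\ge\frac12$, the conclusion of Theorem 2 holds whenever $n\ge C(1-g)^{-1/2}\log\frac2{1-g}$.*
2. *The uniform flow is not a fastest-growing mode if $n\in\{3,4\}$, or if $\theta=1$ and $n\le c(1-g)^{-1/2}$.*

### 2.4 Short cuts determine which loops are favoured

Does loop formation depend on a symmetric anatomy or a tiny initial asymmetry? At weak coupling it depends on neither. Fix any anatomy and any $\delta\in(0,1]$. Draw the initial values of $K$ independently and uniformly from $[-\delta,\delta]$, one for each edge. Put

$$\beta=\frac{2\theta+1}4,\qquad \Lambda=\frac32+\log\frac1\delta .$$

**Theorem 3.** *Fix a cycle of length $\ell$, and let $P$ be the probability that it ends as a directed loop, in either direction. As $s\to0$:*

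*(a) If exactly $\nu$ vertices of the cycle have their two neighbours on the cycle joined by an edge, then*

$$P=2^{1-\ell}\left(1-2\beta\Lambda\,\nu\, s+o(s)\right).$$

*(b) If no triangle or quadrilateral of the anatomy contains two edges of the cycle, then*

$$P=2^{1-\ell}\left(1+\beta\Lambda\,\ell\, s^2+o(s^2)\right).$$

The chance level is $2^{1-\ell}$. In an all-to-all network $\nu=\ell$, so every loop is suppressed, in agreement with [1]. Part (b) shows that the sign reverses for a cycle without short cuts, even if that cycle passes through densely connected local circuits.

### 2.5 Strongly connected networks from a local rule

The bias in Theorem 3(b) increases as the initial asymmetry decreases. It can become strong enough to organize an entire network that has no spatial structure. Call a flow *balanced* if $\sum_jK_{ij}=0$ for every $i$.

**Theorem 4.** *Fix a connected regular anatomy with no triangle, no quadrilateral, and no edge whose removal disconnects it. For almost every flow $Y$, its orthogonal projection $Y^\circ$ onto the balanced flows is nonzero on every edge. Fix such a $Y$, start from $e^{-L}Y$, and let*

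$$s\to0,\qquad s^2L\to\infty,\qquad s^3L\to0 .$$

*For all sufficiently small $s$, the solution ends at $K=\operatorname{sign}Y^\circ$. In this network, every neuron reaches every other by a directed path.*

Robbins [11] proved that a connected graph has a strongly connected orientation exactly when no single edge disconnects it. In the setting of Theorem 4, STDP finds such an orientation whenever one exists.

## 3. Discussion

In this model, standard STDP is not biased against loops as such. It is biased against loops that anatomy allows it to short-cut. The same synapses, with the same window and the same inputs, can suppress local loops and assemble global ones.

This changes how connectivity data bear on the rule. In [1], strong long-range loops were associated with reversed polarity, and an excess of loops was taken to indicate mechanisms beyond standard STDP under uncorrelated input. Our results show that long loops need no additional mechanism. They suggest counting directed loops separately according to whether anatomical short cuts are available, since the predicted deviations from chance have opposite signs.

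There is no conflict with a decline in the loopiness measure of [1]. Its loop term, $\sum_k\operatorname{tr}(A^k)/k$, includes walks that go back and forth across reciprocal pairs, and these disappear whichever direction wins. On a ring of single neurons, however, the two directed cycles are the only one-way networks for which this term is positive. Under Theorem 2, STDP selects the *maximum* loopiness among the $2^n$ one-way networks.

Our proofs concern the mean drift in a linear network with a common weight ceiling. The asymmetry allowed in Theorem 2 is not uniform in network size. Theorems 3 and 4 are weak-coupling limits at fixed anatomy. Theorem 3 does not decide the sign for cycles whose only short cuts are quadrilaterals, and part 2 of the Proposition concerns growth rates rather than final states.

## 4. Methods

**Bounded dynamics.** Equation (2) is a projected dynamical system on a cube with a smooth vector field. It has a unique solution from each initial state, and solutions depend continuously on that state over finite times [12].

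**Notation.** Matrix norms and inner products are Frobenius unless stated otherwise. Closed walks are counted with their starting point and direction. The operator $P_E$ sets all entries outside the edges to zero. We write $(\operatorname{div}K)_i=\sum_jK_{ij}$, and $(\nabla\phi)_{ij}=\phi_i-\phi_j$ on edges. The symbol $\tilde O$ hides powers of $\log(1/s)$.

**Borrowed tools.** The expansion in A.1 is the analogue, for this model, of the motif expansion in [6]. In A.2 we perturb the edges by a flow and expand a trace over closed walks, a standard device for magnetic Laplacians [13]. In A.3 we use a discrete form of Korn's inequality, whose proof is included.

## Appendix A. Supplementary Information

### A.1 The update rule and its expansion

If $u$ is a unit Perron eigenvector of $A$, then $\rho(A)=u^TAu=u^TSu\le g$. Define

$$\gamma(a,b)=\frac1{(1-\theta a)(1-\theta b)\left(1-\frac{a+b}2\right)}=\sum_{p,q\ge0}c_{pq}a^pb^q .$$

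Let $\mathsf L$ be left multiplication by $A$, and let $\mathsf R$ be right multiplication by $A^T$. These operators commute, and $C=(2-\mathsf L-\mathsf R)^{-1}I$. Hence (1) becomes

$$F=(1-\theta\mathsf L)^{-1}(1-\theta\mathsf R)^{-1}(2-\mathsf L-\mathsf R)^{-1}(A-A^T).$$

Since $A-A^T=2sK$,

$$f(K)=P_E\sum_{p,q\ge0}c_{pq}\,A^pK(A^T)^q.\tag{A1}$$

The first coefficients are

$$c_{00}=1,\qquad c_{10}=2\beta,\qquad c_{20}=\theta^2+\beta,\qquad c_{11}=\theta^2+2\beta .$$

For a fixed anatomy, uniformly on the cube,

$$f(K)=K+sf^{(1)}(K)+s^2f^{(2)}(K)+O(s^3\|K\|).$$

The first correction is $2\beta P_E(NK+KN)$, that is,

$$f^{(1)}_{ij}=2\beta\sum_{l\text{ adjacent to both }i,j}(K_{il}+K_{lj}).\tag{A2}$$

With $B=N+K$, the second is

$$f^{(2)}=P_E\left[c_{20}\big(B^2K+K(B^T)^2\big)+c_{11}BKB^T\right].$$

Its $(i,j)$ entry is a sum over three-step walks from $i$ to $j$. Writing $\kappa=K_{ij}$, the walks that backtrack contribute

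$$\begin{aligned}
&i,j,l,j\ \ (l\ne i,\ y=K_{jl}):&&\ \beta(1+\kappa)y(1+y)+c_{20}\kappa(1-y^2),\\
&i,l,i,j\ \ (l\ne j,\ y=K_{il}):&&-\beta(1-\kappa)y(1+y)+c_{20}\kappa(1-y^2),\\
&i,j,i,j:&&\ \theta^2\kappa(1-\kappa^2).
\end{aligned}\tag{A3}$$

Every other walk follows the remaining three sides of a quadrilateral containing $ij$. Its contribution depends only on those sides.

Finally, there is a constant $C_0$ such that $|f_e(K)-K_e|\le C_0s$ for every edge $e$ and all small $s$. This gives a **locking property**: once $|K_e|\ge2C_0s$, the coordinate keeps its sign, reaches $\pm1$ in finite time, and remains there.

### A.2 Proof of Theorem 1

By (A1), $\Gamma K=P_E\sum c_{pq}S^pKS^q$, which is self-adjoint on flows. Let $\sigma_\mu$ be the eigenvalues of $S$, and let $\hat K$ be the matrix of $K$ in a real orthonormal eigenbasis. Then

$$\langle K,\Gamma K\rangle=\sum_{\mu,\mu'}\gamma(\sigma_\mu,\sigma_{\mu'})\hat K_{\mu\mu'}^2.\tag{A4}$$

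Let $S_\epsilon$ have entries $S_{ij}e^{\epsilon K_{ij}}$. Differentiate $\operatorname{tr}S_\epsilon^k$ twice at $\epsilon=0$, first as a sum over closed walks and then by the product rule:

$$s^k\sum_{|c|=k}\Big(\oint_cK\Big)^2=ks\sum_{i,j}(S^{k-1})_{ij}K_{ij}^2+ks^2\sum_{p+q=k-2}\operatorname{tr}(S^pKS^qK).$$

Multiply by $b_k/s^2$ and sum over $k\ge2$. The series converge because $g<1$, and the left side vanishes for $k=2$. Using the antisymmetry of $\hat K$, we obtain

$$\mathcal L(K)=\sum_{i,j}w_{ij}K_{ij}^2-\sum_{\mu,\mu'}\bar\gamma(\sigma_\mu,\sigma_{\mu'})\hat K_{\mu\mu'}^2,\qquad
\bar\gamma(a,b)=\frac{\Psi'(a)-\Psi'(b)}{a-b},$$

with $\bar\gamma(a,a)=\Psi''(a)$. Together with (A4), this proves (3) with

$$\mathcal H(K)=\sum_{\mu,\mu'}(\bar\gamma-\gamma)(\sigma_\mu,\sigma_{\mu'})\hat K_{\mu\mu'}^2 .$$

It remains to compare $\bar\gamma-\gamma$ with $(a-b)^2$. Let $X$ be uniform between $a$ and $b$, with mean $\bar x$. Then $\bar\gamma=\mathbb E[(1-\theta X)^{-2}(1-X)^{-1}]$. Both factors increase with $X$, so Chebyshev's integral inequality gives

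$$\bar\gamma\ge\mathbb E(1-\theta X)^{-2}\;\mathbb E(1-X)^{-1}.$$

The first expectation equals $[(1-\theta a)(1-\theta b)]^{-1}\ge\frac14$. Expanding the second about $\bar x$ gives only nonnegative terms, so

$$\mathbb E(1-X)^{-1}\ge\frac1{1-\bar x}+\frac{(a-b)^2}{12(1-\bar x)^3}\ge\frac1{1-\bar x}+\frac{(a-b)^2}{96}.$$

Thus $\bar\gamma-\gamma\ge(a-b)^2/384$. The difference is also smooth, symmetric and zero on the diagonal, so it is at most $C_g(a-b)^2$ on $[-g,g]^2$. Since

$$\|SK-KS\|^2=\sum_{\mu,\mu'}(\sigma_\mu-\sigma_{\mu'})^2\hat K_{\mu\mu'}^2,$$

both bounds follow. ∎

### A.3 Proof of Theorem 2

Let $U$ be the space of uniform flows, and put $T=\sum_{k\ge n}k^2g^{k-2}$. Condition (4) says that

$$D^2T<\frac{g^2}{192D^2n^2},\tag{A5}$$

and in particular $T<1$.

Uniform flows are exactly those invariant under translations and under permutations within areas. Hence $f(U)\subset U$, and the bounded dynamics preserve $U$. By (A1), any flow that depends only on the areas of its endpoints evolves exactly as it does for $m=1$. All edges are equivalent under symmetries, so $w_{ij}$ has a single value $w$ on the edges.

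**Step 1: the growth rate of uniform flows.** For $m=1$, the eigenvalues of $S$ are $\sigma(p)=\frac gD\sum_\alpha\cos p_\alpha$, with $p\in\frac{2\pi}n\mathbb Z_n^D$. A uniform flow has Fourier symbol $2i\sum_\alpha\kappa_\alpha\sin p_\alpha$. Mixed terms cancel under reflection, so $\Gamma$ acts on $U$ as the scalar

$$r=n^{-D}\sum_p2\sin^2p_1\;\Psi''(\sigma(p)).$$

For $n\ge5$, the weights $2n^{-D}\sin^2p_1$ form a probability distribution under which $\sigma$ has mean zero and is not constant. The function $\Psi''$ is strictly convex, so Jensen's inequality gives $r>\Psi''(0)=1$.

Now take $\kappa=(1,0,\dots,0)$. Then $\mathcal H(K)=0$ and $\|K\|^2=2m^2n^D$. There are at most $n^D(2Dm)^k$ closed walks of length $k$. Each has $|\oint K|\le k$, and $\oint K=0$ when $k<n$. Since $b_k\le\frac12$, Theorem 1 gives

$$r\ge w-D^2T.\tag{A6}$$

**Step 2: all other modes grow more slowly.** Let $Q$ be the orthogonal projection that averages a vector within each area, and let $Q^\perp=I-Q$. We have $S=QSQ$, and multiplication by $Q$ on either side commutes with $P_E$. Therefore

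$$K=QKQ+(QKQ^\perp+Q^\perp KQ)+Q^\perp KQ^\perp$$

splits the flows into three orthogonal subspaces invariant under $\Gamma$. On the third, $SK=KS=0$, so the growth rate is $1<r$. We claim that

$$\|SK-KS\|^2\ge\frac{2g^2}{D^2n^2}\|K\|^2\tag{A7}$$

on the second subspace, and on the orthogonal complement of $U$ in the first.

In the second subspace, write $K=W-W^T$ with $W=QKQ^\perp$. Then $\|K\|^2=2\|W\|^2$ and $\|SK-KS\|^2=2\|SW\|^2$. Each column of $W$ is constant within areas and is supported on the neighbours $x\pm e_\alpha$ of one area $x$. After multiplication by $S$, its value at $x\pm2e_\alpha$ is $g/(2D)$ times its original value at $x\pm e_\alpha$. These areas are distinct for $n\ge5$. Hence $\|SW\|\ge\frac g{2D}\|W\|$, which implies (A7).

In the first subspace we may take $m=1$. Write $\phi_\alpha(x)=K_{x,x+e_\alpha}$, and let $\partial_\alpha$ be the forward difference. The symmetric matrix $NK-KN$ has entry $\partial_\alpha\phi_\alpha(x)$ at $(x,x+2e_\alpha)$. For $\alpha\ne\alpha'$, it has entry $(\partial_\alpha\phi_{\alpha'}+\partial_{\alpha'}\phi_\alpha)(x)$ at $(x,x+e_\alpha+e_{\alpha'})$. Thus

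$$\|NK-KN\|^2\ge2\sum_\alpha\|\partial_\alpha\phi_\alpha\|^2+\sum_{\alpha<\alpha'}\|\partial_\alpha\phi_{\alpha'}+\partial_{\alpha'}\phi_\alpha\|^2 .$$

Summation by parts gives $\langle\partial_\alpha\phi_{\alpha'},\partial_{\alpha'}\phi_\alpha\rangle=\langle\partial_{\alpha'}^*\phi_{\alpha'},\partial_\alpha^*\phi_\alpha\rangle$. The right side above therefore equals

$$\sum_{\alpha,\alpha'}\|\partial_\alpha\phi_{\alpha'}\|^2+\Big\|\sum_\alpha\partial_\alpha^*\phi_\alpha\Big\|^2 .$$

If $K\perp U$, each $\phi_\alpha$ has mean zero. The first sum is then at least $4\sin^2(\pi/n)\sum_\alpha\|\phi_\alpha\|^2\ge8n^{-2}\|K\|^2$. Multiplying by $s^2=g^2/(4D^2)$ proves (A7).

By Theorem 1 and (A7), the growth rates on these subspaces are at most $w-g^2/(192D^2n^2)$. This is less than $r$ by (A5) and (A6). Hence every eigenvalue of $\Gamma$ on $U^\perp$ is at most $r-\eta$, for some $\eta>0$.

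**Step 3: uniform flows grow until they saturate.** Take $m=1$ and $K\in U$ with $\kappa_1>0$. The matrices $A$ and $A^T$ commute, so $C=\frac12(I-S)^{-1}$. Put $B_v=v\theta A+(1-v)S$. The binomial theorem and the beta integral give

$$(I-\theta A)^{-1}(I-S)^{-1}=\sum_{k\ge0}(k+1)\int_0^1B_v^k\,dv .$$

Let $\tilde B_v$ be $B_v$ with $\kappa_1$ replaced by $-\kappa_1$. Translation and reflection in the first axis give $(B_v^k)_{e_1,0}=(\tilde B_v^k)_{0,e_1}$. Therefore

$$F_{0,e_1}=\frac1{2\theta}\sum_{k\ge1}(k+1)\int_0^1\big(B_v^k-\tilde B_v^k\big)_{0,e_1}\,dv .$$

The term $k=1$ equals $s\kappa_1$. For $k\le n-2$, a walk from $0$ to $e_1$ makes exactly one more step $+e_1$ than steps $-e_1$. Its weight under $B_v$ is at least its weight under $\tilde B_v$, so these terms are nonnegative.

For the remaining terms, use the maximum absolute row-sum norm. Both $B_v$ and $\tilde B_v$ have norm at most $g$, and their difference has norm $4v\theta s\kappa_1$. The $k$th term is thus at most $k(k+1)g^{k-1}s\kappa_1$ in absolute value. Summing over $k\ge n-1$ yields

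$$f_{0,e_1}\ge(1-T)\kappa_1>0 .$$

The same argument applies to each axis and each sign. Every uniform flow with nonzero components consequently reaches the corner $\kappa_\alpha=\operatorname{sign}\kappa_\alpha(0)$ in finite time.

At that corner the drift points strictly outward on every edge. The corner therefore absorbs a neighbourhood of itself in the full cube in finite time. By continuous dependence, the set $\mathcal B$ of states that reach it in finite time is relatively open.

**Step 4: escape from the symmetric network.** Let $\Pi$ be the orthogonal projection onto $U$, so $\Pi Y$ has components $\bar Y_\alpha$. Fix a small $\epsilon>0$ and set $t_\delta=r^{-1}\log(\epsilon/\delta)$. Since $f(K)=\Gamma K+O(\|K\|^2)$, variation of constants and a continuity argument give

$$\|K(t)\|\le2\|Y\|\delta e^{rt},\qquad\|K(t)-\delta e^{t\Gamma}Y\|\le C\delta^2e^{2rt}\qquad(t\le t_\delta).$$

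No bound on the weights is met during this interval. As $\delta\to0$,

$$K(t_\delta)=\epsilon\Pi Y+O(\epsilon^2)+o(1).$$

Put $K^\perp=K-\Pi K$. Because $f(\Pi K)\in U$,

$$\dot K^\perp=(I-\Pi)\big(f(K)-f(\Pi K)\big)=\Gamma K^\perp+O(\epsilon\|K^\perp\|).$$

For small enough $\epsilon$, it follows that $\|K^\perp(t_\delta)\|\le\epsilon\|Y\|e^{-\eta t_\delta/2}\to0$.

Every limit point of $K(t_\delta)$ is therefore a uniform flow with the signs of the $\bar Y_\alpha$. All these points lie in the open set $\mathcal B$ for the corresponding corner. By compactness, $K(t_\delta)\in\mathcal B$ for all sufficiently small $\delta$. ∎

### A.4 Proof of the Proposition

For $D=1$, formula (A1) on $U$ reads

$$\dot\kappa=\frac\kappa n\sum_p2\sin^2p\;\gamma(a_p,\bar a_p),\qquad a_p=g(\cos p+i\kappa\sin p).$$

Since $\gamma(a_p,\bar a_p)>0$, the conclusion of Step 3 holds without any condition on $T$.

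In Step 1, only walks with net displacement at least $n$ in absolute value contribute. By Hoeffding's inequality, they form a fraction at most $2e^{-n^2/(2k)}$ of all $k$-step walks. Also,

$$g^{k/2}e^{-n^2/(2k)}\le e^{-k(1-g)/2-n^2/(2k)}\le e^{-n\sqrt{1-g}} .$$

For $g\ge\frac12$, we may therefore replace $T$ in (A6) by $C'(1-g)^{-3}e^{-n\sqrt{1-g}}$, with $C'$ absolute. This quantity satisfies (A5) under the hypothesis of part 1, for large enough $C$. Steps 2 and 4 are unchanged.

For part 2, translation invariance shows that $K_{x,x+1}=e^{iqx}$ is an eigenmode for each $q\in\frac{2\pi}n\mathbb Z_n$. Evaluating (A4) in the Fourier basis gives its rate:

$$r(q)=\frac2n\sum_p\sin^2(p+q/2)\,\gamma\big(g\cos p,\,g\cos(p+q)\big).$$

For $n=3$, we have $r(2\pi/3)=\gamma(g,-g/2)>\gamma(-g/2,-g/2)=r(0)$. For $n=4$, we have $r(\pi)=\gamma(g,-g)>1=r(0)$.

Finally let $\theta=1$. The inequality $1-g\cos p\ge\frac12(1-\cos p)$ gives $r(0)\le C''n^3$. If $n^2(1-g)\le1$, the term $p=0$ alone gives $r(2\pi/n)\ge c'n/(1-g)$. This exceeds $r(0)$ when $n^2(1-g)$ is sufficiently small. ∎

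### A.5 Proof of Theorem 3

Write the cycle as $i_1,\dots,i_\ell$, with indices modulo $\ell$. Put $K_a=K_{i_ai_{a+1}}$ and $y_a=K_a(0)$, and let $z$ denote the initial values on all other edges. The cycle ends as a directed loop when all $K_a$ end at $+1$ or all end at $-1$.

**The final sign.** For any edge, let $R_e(t)=f_e(K(t))-K_e(t)$, so $|R_e|\le C_0s$. Define

$$Z_a=y_a+\int_0^\infty e^{-t}R_a(t)\,dt .$$

If $|K_a|$ never reaches $2C_0s$, integration of (2) gives $Z_a=0$. Otherwise, at the first time $t_a$ with $|K_a|\ge2C_0s$,

$$|Z_a-e^{-t_a}K_a(t_a)|\le C_0se^{-t_a}.$$

By locking, $K_a$ ends at $\operatorname{sign}Z_a$ whenever $Z_a\ne0$.

**A comparison estimate.** Put $\|\phi\|_*=\int_0^\infty e^{-t}|\phi(t)|\,dt$. Consider two scalar equations $\dot k=k+R$ and $\dot k'=k'+R'$, bounded at $\pm1$ and with the same initial value. The bounds can only reduce $|k-k'|$, so $|k(t)-k'(t)|\le\min(2,e^t\|R-R'\|_*)$. Hence, for $0<\epsilon\le1$,

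$$\|R-R'\|_*\le\epsilon\quad\Longrightarrow\quad\|k-k'\|_*\le\epsilon\left(1+\log(2/\epsilon)\right).\tag{A8}$$

Let $\bar K_e(t)$ be $e^tK_e(0)$ clipped to $[-1,1]$. By (A8), $\|K_e-\bar K_e\|_*=\tilde O(s)$. For an edge starting at $y$, define

$$u(y)=\int_0^\infty e^{-t}\bar K_e\,dt=y\Big(1+\log\frac1{|y|}\Big),\qquad v(y)=\int_0^\infty e^{-t}\bar K_e^2\,dt .$$

Both functions are bounded, $u$ is odd, and $v$ is even. Direct integration gives

$$\mathbb E[u(y)\mid y>0]=\delta\Lambda/2.\tag{A9}$$

**A counting formula.** Let $\epsilon$ be $s$ or $s^2$. Suppose that, uniformly in the initial data with $|y_a|\le2C_0s$,

$$Z_a=y_a+H_a(z)+\epsilon h_a(y,z)+o(\epsilon),\tag{A10}$$

where $|H_a|\le C_0s$ and $h_a$ is bounded and independent of $y_a$. Enlarging $C_0$ if necessary, we may assume $|\epsilon h_a|\le C_0s$.

The signs of $Z_a$ and $y_a+H_a$ can differ only when $|y_a+H_a|=O(\epsilon)$. Conditional on $z$, this happens for two indices with probability $O(\epsilon^2)$. For a single index, integration over $y_a$ shows that the threshold shift changes the probability of a positive sign by $\epsilon h_a/(2\delta)+o(\epsilon)$. Consequently, uniformly in $z$,

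$$\Pr(\text{all }K_a\text{ end at }\pm1\mid z)=2^{-\ell}\Big[\prod_a\Big(1\pm\frac{H_a}\delta\Big)\pm\frac\epsilon\delta\sum_a\mathbb E\big(h_a\mid z,\ \pm y_b>0\ \forall b\big)\Big]+o(\epsilon).\tag{A11}$$

**Part (a).** By (A2) and (A8), equation (A10) holds with $\epsilon=s$, $H_a=0$, and

$$h_a=2\beta\sum_l\big[u(K_{i_al}(0))+u(K_{li_{a+1}}(0))\big],$$

where $l$ runs over the common neighbours of $i_a$ and $i_{a+1}$. Terms from edges outside the cycle have mean zero.

If $i_{a-1}$ and $i_{a+1}$ are adjacent, their triangle contributes $-2\beta u(y_{a-1})$ to $h_a$ and $-2\beta u(y_a)$ to $h_{a-1}$. These are all the terms from cycle edges. By (A9), the sum in (A11) has mean $\mp2\beta\delta\Lambda\nu$. Adding the two directions proves (a).

**Part (b).** Let $K^0(t)$ be the evolution from $z$ with every cycle coordinate held at zero. Define

$$H_a(z)=\int_0^\infty e^{-t}f_a(K^0(t))\,dt .$$

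By (A8), $\|K_e-K^0_e\|_*=\tilde O(s)$ for every edge outside the cycle. If $|y_a|\le2C_0s$, then $|K_a(t)|\le\min(1,3C_0se^t)$, so also $\|K_a\|_*=\tilde O(s)$.

Suppose an edge $e$ shares a triangle with cycle edge $a$. By hypothesis, $e$ is outside the cycle. It shares no triangle with another cycle edge, since two triangles on $e$ bound a quadrilateral. Thus $f_e^{(1)}$ involves only $K_a$ and edges outside the cycle. A second application of (A8) gives $\|K_e-K_e^0\|_*=\tilde O(s^2)$. It follows that

$$s\,\big\|f_a^{(1)}(K)-f_a^{(1)}(K^0)\big\|_*=\tilde O(s^3).$$

No quadrilateral through edge $a$ contains another cycle edge. In $f_a^{(2)}$, the other cycle edges therefore enter only through two of the backtracking walks in (A3). Up to an error $\tilde O(s)$ in $\|\cdot\|_*$,

$$f_a^{(2)}(K)-f_a^{(2)}(K^0)=\beta\big[\bar K_{a+1}(1+\bar K_{a+1})+\bar K_{a-1}(1-\bar K_{a-1})\big].$$

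Hence (A10) holds with $\epsilon=s^2$ and

$$h_a=\beta\big[u(y_{a+1})+u(y_{a-1})+v(y_{a+1})-v(y_{a-1})\big].$$

Its conditional mean in (A11) is $\pm\beta\delta\Lambda$. When the two directions are added, the terms odd in the $H_a$ cancel, leaving

$$P=2^{1-\ell}\Big[1+\beta\Lambda\ell s^2+\delta^{-2}\sum_{a<b}\mathbb E(H_aH_b)\Big]+o(s^2).$$

Finally, (A2) and (A8) give $H_a=2\beta s\sum_e\pm u(z_e)+\tilde O(s^2)$, summed over the edges that share a triangle with $a$. These sets of edges are disjoint for different $a$. The leading terms are thus independent and centred, so $\mathbb E(H_aH_b)=\tilde O(s^3)$. This proves (b). ∎

### A.6 Proof of Theorem 4

Every edge lies on a cycle, so some balanced flow is nonzero on that edge. The condition $Y^\circ_e=0$ therefore defines a proper subspace of flows. This proves the first assertion.

Let $d$ be the degree. There are no triangles or quadrilaterals, so (A2) and (A3) give

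$$f(K)=\lambda K-\beta s^2\nabla\operatorname{div}K+O\big(s^2\|K\|^2+s^3\|K\|\big),$$

where $\lambda=1+s^2[2\beta+2(d-1)c_{20}+\theta^2]$. The operator $\nabla\operatorname{div}$ is self-adjoint and satisfies $\langle K,\nabla\operatorname{div}K\rangle=2\|\operatorname{div}K\|^2$. It is thus positive semidefinite, and its kernel consists of the balanced flows.

Set $V(t)=e^{L-\lambda t}K(t)$ and $\epsilon=1/(4\|Y\|)$. Define $t_1$ by $e^{\lambda t_1-L}=\epsilon$, so $t_1\sim L$. As long as $t\le t_1$ and $\|V\|\le2\|Y\|$, we have $\|K\|\le\frac12$, and no bound is met. Variation of constants then gives

$$\big\|V(t)-e^{-\beta s^2t\nabla\operatorname{div}}Y\big\|\le C\int_0^t\big(s^2e^{\lambda t'-L}+s^3\big)\,dt'\le C'(s^2+s^3L).$$

The right side tends to zero, so the assumed bound on $V$ persists until $t_1$. Since $s^2t_1\to\infty$, we obtain $K(t_1)\to\epsilon Y^\circ$. For small $s$, every edge is therefore locked with the sign of $Y^\circ$.

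Consider any nonempty proper set of neurons. At least one edge leaves it. The values of $Y^\circ$ on the edges leaving it are nonzero and sum to zero, so both signs occur. In the final network, every such set has both an incoming and an outgoing synapse. The network is therefore strongly connected. ∎
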